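# Learning Any VC Class within Constant Factors of Optimal under Six Criteria at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold, Sloan and Warmuth judged their algorithms for nested differences by six criteria. These are the worst case number of mistakes, the PAC sample size, and, for both independent and randomly ordered examples, the probability of a mistake on a given trial and the expected total number of mistakes. We consider any class of at least three concepts that has a countable domain and finite VC dimension $d$. We show that one deterministic algorithm comes within an absolute constant factor of the optimum *for that class* under all six criteria, at every sample size. Running time is not restricted. The factor for worst case mistakes can be lowered to $1+\eta$ at a cost of $O(1/\eta)$ in the others, but in general not to 1. We also determine the optimal expected total number of mistakes of each class to within a factor $O(\log 2d)$, by a parameter that interpolates between the VC and Littlestone dimensions. Those two dimensions alone leave a gap of order $d$. Finally, we prove that the logarithmic factor is unavoidable for any parameter whose value is witnessed by a bounded number of concepts.

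**Keywords.** concept learning, mistake bounds, pac learning, random order, one-inclusion graph, master algorithms.

## 1. Introduction

We study the prediction of labels assigned by an unknown *target concept*. The target is a subset of a domain $X$ and belongs to a known *concept class* $C$. In each *trial* the learner receives an instance, predicts whether it lies in the target, and is then told the answer. Throughout, $d$ is the Vapnik-Chervonenkis (VC) dimension of $C$, with $1\le d<\infty$, and $L$ is its Littlestone dimension, which may be infinite. We take $X$ countable to avoid questions of measurability.

Helmbold, Sloan and Warmuth (1990) listed six ways to measure such a learner and sought algorithms that do well under all of them. For nested differences of intersection-closed classes their Total Recall algorithm comes close. However, its worst case bound is optimal only under an additional hypothesis, and its expected total number of mistakes is optimal only for the hardest classes of a given VC dimension. These qualifications matter even for the initial segments of $\{1,\dots,m\}$. If point $i$ has probability about $2^{-i}$ and all points are positive, Total Recall makes $\Omega(m)$ expected mistakes in $2^m$ trials. Binary search never makes more than $\log_2(m+1)$.

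Two questions arise, for arbitrary concept classes.

The first is what the optimum is. Under four of the criteria it is known to be governed by $L$ or by $d$ (Littlestone, 1988; Haussler, Littlestone & Warmuth, 1994; Hanneke, 2016). The other two concern the expected total number of mistakes in $t$ trials, and here $d$ and $L$ do not suffice. Compare the following classes:

- unions of an initial segment of the positive integers with any subset of $d-1$ further points;
- unions of $d$ initial segments, in $d$ disjoint copies of the positive integers.

Both have VC dimension $d$ and $L=\infty$. For $t=2^d$ the optimal expected totals are of order $d$ and $d^2$ respectively.

The second question is whether the six optima are compatible. An algorithm with the optimal worst case bound can be converted to one with error of order $L/t$ (Littlestone, 1989), but $L$ may be arbitrarily larger than $d$. Conversely, an error bound of order $d/t$ gives no protection against adversarial sequences.

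This paper answers both questions.

- We define the *$r$-round dimension* $\dim_r(C)$, which equals $d$ for $r=1$ and increases to $L$. For $t\ge 2d$ and $r=\lceil\log_2(t/d)\rceil$, the optimal expected total lies between $\Omega(\dim_r(C)/\log 2d)$ and $O(\dim_r(C))$ (Theorem 1).
- Every class with at least three concepts has a deterministic algorithm that is within absolute constant factors of optimal under all six criteria, and that is not told $t$, $\epsilon$ or $\delta$ (Theorem 3). No factor $\log 2d$ is lost here.
- The gap in Theorem 1 cannot be reduced by choosing a better dimension of the usual kind. A class can be harder by a factor $\Omega(\log d)$ than all of its subclasses with at most $N$ concepts, however large $N$ is in comparison with $d$ and $t$ (Theorem 4).
- Some loss in the worst case bound is necessary. There are classes with $d\le3$ for which every deterministic algorithm with mistake bound exactly $L$ errs with probability at least $1/2$ on each of the first $t$ random trials (Theorem 5).

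These results concern information and not computation. The master algorithm behind Theorem 3 is efficient when its subroutines are, but the subroutines needed for a general class need not be.

The closest earlier work on expected totals is that of Haussler, Littlestone and Warmuth (1994). They obtain $O(d\log t)$ for all classes and a matching bound for some. Haussler, Kearns and Schapire (1994) give entropy bounds for a fixed prior, and Wu and Szpankowski (2026) construct stochastic sequential covers for general VC classes. Trees whose nodes are shattered sets were introduced by Bousquet et al. (2021, 2023). They use infinite trees with prescribed node sizes to classify learning curves for a fixed distribution. Our trees are finite, and the node sizes are chosen adaptively. The use of a random branch with decaying weights in Lemma 4 follows their lower bounds. Our upper bound rests on a refinement of the one-inclusion algorithm.

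Algorithms that are good on both stochastic and adversarial data are familiar from regret minimization (for example, de Rooij et al., 2014), where both guarantees are cumulative. Here every individual hypothesis must also be accurate. For this we use the observation that replaying a mistake-bounded algorithm compresses the sample (Floyd & Warmuth, 1995), and does so stably (Zhivotovskiy, 2017; Bousquet et al., 2020; Hanneke & Kontorovich, 2021).

## 2. The algorithms

This section describes the Rounds algorithm and the Master algorithm. All algorithms are deterministic unless stated otherwise. The *hypothesis* of an on-line algorithm is the set of instances on which it would next predict "+". A *batch* algorithm maps a sequence of examples to a hypothesis. Logarithms are to base 2.

For a class $V$ and a finite set $W$, the *traces* of $V$ on $W$ are the sets $c\cap W$ with $c\in V$. We write $V[W,h]=\{c\in V:c\cap W=h\}$. The set $W$ is *shattered* if all its subsets are traces. The *one-inclusion graph* of a family of subsets of $W$ joins two members when they differ in exactly one point.

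DEFINITION. For nonempty $V\subseteq C$, let $\dim_0(V)=0$ and
$$\dim_r(V)=\max_{U}\Big(|U|+\min_{h\subseteq U}\dim_{r-1}(V[U,h])\Big),$$
where $U$ ranges over the sets shattered by $V$, including the empty set.

Equivalently, an *$r$-round tree* is a rule that names sets $U_1,\dots,U_r$ in turn. Each $U_i$ may depend on the labels given to the earlier sets, and must be shattered by the concepts that agree with those labels. The *value* of the tree is the least total $\sum_i|U_i|$ over all labelings, and its *width* is the largest size of any $U_i$. Then $\dim_r(V)$ is the greatest value of an $r$-round tree.

DEFINITION. Given $V$, $W$ and $\rho\ge1$, the *deficiency* of a trace $h$ is
$$k(h)=\dim_\rho(V)-\dim_{\rho-1}(V[W,h]).$$

Lemmas 2 and 3 will show that the one-inclusion graph of the traces can be oriented so that each $h$ has outdegree at most $32k(h)$. We fix one such orientation for every triple $(V,W,\rho)$.

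**Description of the Rounds algorithm.** The algorithm (Figure 1) works in epochs of doubling length. It uses the older examples to restrict the class, and the examples of the preceding epoch to build a one-inclusion graph.

> **Algorithm Rounds.** Input: a horizon $t\ge2d$. Let $r=\lceil\log(t/d)\rceil$ and $\rho_j=\lfloor(r-j)/2\rfloor$.
>
> Epoch 0 consists of trials $1,\dots,d$. For $1\le j\le r$, epoch $j$ consists of the trials in $(d2^{j-1},\min(t,d2^j)]$. Let $V_j$ be the set of concepts consistent with epochs $0,\dots,j$, and let $V_{-1}=C$.
>
> In epoch 0 predict "−". On an instance $x$ in epoch $j\ge1$:
>
> 1. Let $W$ consist of $x$ and the instances of epoch $j-1$.
> 2. Find the traces of $V_{j-2}$ on $W$ that agree with the labels of epoch $j-1$.
> 3. If there is one such trace, predict with it. If there are two, predict with the head of the edge joining them, in the orientation for $(V_{j-2},W,\rho_{j-2})$.

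*Figure 1.* Rounds algorithm.

**Description of the Master algorithm.** Let $\mathcal A$ be an on-line algorithm that makes at most $L'$ mistakes on any sequence labeled by a concept of $C$. To *replay* $\mathcal A$ on a sequence of examples, start it afresh and repeatedly feed it the earliest example that its current hypothesis misclassifies. Every step is a mistake of $\mathcal A$, so after at most $L'$ steps the hypothesis is consistent with the sequence. An example is *used* if it is fed at least once. Two properties follow directly from the definition.

- **(R1)** The replay on a sequence begins with the complete replay on any prefix of it.
- **(R2)** Deleting some examples does not alter the replay before the first step that uses one of them.

The Master algorithm (Figure 2) compares the replayed hypothesis with the hypotheses of $s$ batch algorithms. A batch hypothesis is charged for its errors on recent examples. The replayed hypothesis is charged for the recent examples that it uses.

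> **Algorithm Master.** Inputs: $\mathcal A$, batch algorithms $\mathcal G_1,\dots,\mathcal G_s$, and $0<\eta\le1$. Let $\theta=\eta/(2s)$.
>
> On trial $\tau$, replay $\mathcal A$ on the first $\tau-1$ examples to get a hypothesis $h$. If $\tau\le4$, predict with $h$. Otherwise:
>
> 1. Let $n$ be the power of two with $2n<\tau\le4n$, and let $g_i$ be the output of $\mathcal G_i$ on the first $n$ examples.
> 2. Among examples $n+1,\dots,\tau-1$, let $e_i$ be the number misclassified by $g_i$, and let $k$ be the number used by the replay.
> 3. Take the first $i$ that minimizes $e_i$. If $e_i+1\le\theta k$, predict with $g_i$. Otherwise predict with $h$.
>
> If no $\mathcal A$ is supplied, predict "−" on the first four trials and always choose $g_i$ in step 3.

*Figure 2.* Master algorithm.

## 3. Performance criteria

We keep the numbering of Helmbold, Sloan and Warmuth. In the *sample* model an adversary chooses a target and a distribution, and instances are drawn independently. In the *permutation* model it chooses a target and a multiset of $t$ instances, which are presented in uniformly random order. Each criterion is a supremum over the adversary's choices.

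1. $\mathbf M_{\mathcal A}(C)$: the number of mistakes on an arbitrary sequence.
2. $\mathbf{MI}^p_{\mathcal A}(C)(t)$: the probability of a mistake on trial $t$ in the permutation model.
3. $\mathbf{MI}^s_{\mathcal A}(C)(t)$: the same probability in the sample model.
4. $\mathbf{MT}^p_{\mathcal A}(C)(t)$: the expected number of mistakes in $t$ trials in the permutation model.
5. $\mathbf{MT}^s_{\mathcal A}(C)(t)$: the same expectation in the sample model.
6. $t_{\mathcal A}(C,\epsilon,\delta)$: the number of independent examples needed for the hypothesis to have error at most $\epsilon$ with probability at least $1-\delta$.

The *error* $\mathrm{err}(g)$ is the probability that $g$ misclassifies a fresh instance. Conditioning on the multiset drawn shows that $\mathbf{MI}^s\le\mathbf{MI}^p$ and $\mathbf{MT}^s\le\mathbf{MT}^p$. We set
$$\mathrm{opt}(C,t)=\inf_{\mathcal A}\mathbf{MT}^s_{\mathcal A}(C)(t),$$
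where $\mathcal A$ may be tailored to both $C$ and $t$. Allowing randomized algorithms would gain at most a factor 2, since predicting the more probable label at most doubles the probability of each mistake.

We use the following published results.

- **(K1)** A family of VC dimension at most $j$ has at most $(em/j)^j$ traces on $m\ge j\ge1$ points (Sauer, 1972).
- **(K2)** The one-inclusion graph of a family of VC dimension at most $j$ has an orientation with all outdegrees at most $j$. The resulting *one-inclusion algorithm* has $\mathbf{MI}^p(C)(t)\le d/t$. If $|C|\ge3$, every algorithm has $\mathbf{MI}^s(C)(t)=\Omega(\min(1,d/t))$ (Haussler, Littlestone & Warmuth, 1994).¹
- **(K3)** The least possible value of $\mathbf M_{\mathcal A}(C)$ is $L$, the supremum of the values of trees of width one. The *halving algorithm* makes at most $\lfloor\log|V|\rfloor$ mistakes on a finite class $V$ (Littlestone, 1988).
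- **(K4)** There is a batch algorithm, independent of $\delta$, whose error after $n$ examples is $O((d+\log(1/\delta))/n)$ with probability at least $1-\delta$ (Hanneke, 2016). If $|C|\ge3$, $\epsilon\le1/8$ and $\delta\le1/100$, every algorithm needs $\Omega((d+\log(1/\delta))/\epsilon)$ examples (Blumer et al., 1989; Ehrenfeucht et al., 1989).
- **(K5)** Given countably many algorithms with positive weights $w_i$ of sum 1, the Weighted Majority algorithm makes at most $(m_i+\log(1/w_i))/\log(4/3)$ mistakes on any sequence on which the $i$-th algorithm makes $m_i$ (Littlestone & Warmuth, 1994).

All constants hidden by $O$ and $\Omega$ are absolute.

## 4. The performance of the Rounds and the Master algorithms

### 4.1. Expected cumulative mistake bounds

LEMMA 1. The quantity $\dim_r(V)$ is nondecreasing in $r$ and in $V$. Moreover $\dim_1(C)=d$,
$$\min(r,L)\le\dim_r(C)\le L,\qquad\text{and}\qquad \dim_{r+q}(V)\le\dim_r(V)+\dim_q(V).$$

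*Proof.* Monotonicity and the value of $\dim_1$ are immediate. The first $r$ levels of a tree of width one give the lower bound. For the upper bound, an adversary follows an optimal tree, presents the points of each set one at a time, and contradicts every prediction. This forces $\dim_r(C)$ mistakes.

The last inequality is trivial for $r=0$. If $U$ attains $\dim_{r+q}(V)$, then induction on $r$ and monotonicity give
$$\dim_{r+q}(V)\le|U|+\min_h\dim_{r-1}(V[U,h])+\dim_q(V)\le\dim_r(V)+\dim_q(V).\qquad\square$$

The orientation in (K2) gives all vertices the same bound. We need each vertex to have a bound of its own, which also covers its edges to vertices of much larger deficiency.

LEMMA 2. Let $H$ be a family of subsets of a finite set $W$, and let $k:H\to\{0,1,2,\dots\}$. Suppose that for every $j$, the family $H_j=\{h:k(h)\le j\}$ shatters no set of more than $j$ points. Then the one-inclusion graph of $H$ has an orientation in which each $h$ has outdegree at most $32k(h)$.

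*Proof.* The family $H_0$ has at most one member. Direct all edges at that member toward it.

For $j\ge1$, let $N_j$ consist of the subsets of $W$ that differ from some member of $H_j$ in at most one point. By (K1), the number of traces of $N_j$ on $8j$ points is at most
$$(8j+1)(8e)^j\le(72e)^j<2^{8j}.$$
So by (K2) the graph of $N_j$ has an orientation $O_j$ with outdegrees at most $8j$.

For each remaining edge $\{h,h'\}$, let $j$ be the least power of two that is at least $\min(k(h),k(h'))$. Both ends lie in $N_j$, and we orient the edge as in $O_j$. The edges at a vertex with $k(h)\ge1$ involve only powers of two below $2k(h)$, and these sum to at most $4k(h)-1$. Its outdegree is therefore at most $1+8(4k(h)-1)\le32k(h)$. □

LEMMA 3. For every $V$, $W$ and $\rho\ge1$, the deficiency satisfies the hypothesis of Lemma 2.

*Proof.* Deficiencies are nonnegative by monotonicity. Suppose that $U\subseteq W$ is shattered by the traces of deficiency at most $j$. For each $g\subseteq U$, the class $V[U,g]$ contains $V[W,h]$ for one of these traces $h$. Hence $\dim_{\rho-1}(V[U,g])\ge\dim_\rho(V)-j$. The definition of $\dim_\rho$ gives $\dim_\rho(V)\ge|U|+\dim_\rho(V)-j$, so $|U|\le j$. □

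For the lower bound we draw instances from a branch of a tree. A single instance from a later round may reveal all the earlier labels, so the weights must fall quickly.

LEMMA 4. If $C$ has a $q$-round tree of value $m$ and width at most $u$, where $u\ge1$, and if $t\ge(2u)^q$, then $\mathrm{opt}(C,t)\ge m/7$.

*Proof.* Assume $m\ge1$. After dropping initial empty rounds, $U_1$ has a first point $x_0$. Label $U_1,U_2,\dots$ by fair coins, and choose a target consistent with all these labels.

An instance is generated by drawing a *slot* $(i,a)$, where $i\le q$ and $a\le u$, with probability $(2u)^{-i}$. These probabilities sum to at most 1. Add the remaining probability, and that of the slots $(1,a)$ with $a>|U_1|$, to slot $(1,1)$. Slot $(i,a)$ yields the $a$-th point of $U_i$, or $x_0$ if there is no such point. The sequence of slots is independent of the coins.

Fix a slot $(i,a)$ of positive probability $p$. Then $p\ge(2u)^{-i}\ge1/t$, and the slots of later rounds have total probability at most $(2u)^{-i}u/(2u-1)\le p$. So with probability at least $(1-1/e)/2$, slot $(i,a)$ is drawn within $t$ trials and before any slot of a later round.

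Suppose this happens and $a\le|U_i|$. At the first such draw, the instance and all earlier examples are determined by the slots, the coins of earlier rounds, and the other coins of round $i$. The algorithm therefore errs with probability $1/2$. Summing over slots gives at least $\frac14(1-1/e)\,\mathbf E\sum_i|U_i|\ge m/7$ expected mistakes. Some outcome of the coins attains this average. □

Apply Lemma 4 once with $q=1$ and once with $u=1$, and note that $\mathrm{opt}(C,t)\ge1/2$. For all $t\ge1$ this gives
$$\mathrm{opt}(C,t)=\Omega\big(\min(d,t)+\min(L,\log2t)\big).\tag{1}$$
In particular the optimum is of order $t$ when $t<2d$. The next theorem covers the remaining range.

THEOREM 1. Let $t\ge2d$ and $r=\lceil\log(t/d)\rceil$. Then
$$\frac{\dim_r(C)}{28\log2d}\ \le\ \mathrm{opt}(C,t)\ \le\ \mathbf{MT}^p_{\rm Rounds}(C)(t)\ \le\ 129\dim_r(C).$$

*Proof.* Every tree has width at most $d$. Let $q=\lfloor\log t/\log2d\rfloor\ge1$. Lemma 4 gives $\mathrm{opt}(C,t)\ge\dim_q(C)/7$. Since $r\le1+2q\log2d$, we have $\lceil r/q\rceil\le4\log2d$. By Lemma 1, $\dim_r(C)\le4\log(2d)\dim_q(C)$, which proves the first inequality. The second holds because $\mathbf{MT}^s\le\mathbf{MT}^p$.

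For the third, put $\Phi_j=\dim_{\rho_j}(V_j)$. Consider a trial in epoch $j\ge1$, and let $m$ be the length of epoch $j-1$. Condition on the examples before epoch $j-1$, and on the multiset formed by epoch $j-1$ together with the current example. This fixes $V_{j-2}$, the set $W$, the orientation, and the trace $h$ of the target.

The current example is a uniformly random member of this multiset. A mistake requires that its instance $x$ occur only once in the multiset, and that the edge at $h$ in direction $x$ leave $h$. The conditional probability of a mistake is therefore at most $32k(h)/(m+1)$.

Now $\rho_{j-2}-1=\rho_j$ and $V_j\subseteq V_{j-2}[W,h]$, so $k(h)\le\Phi_{j-2}-\Phi_j$ on every sequence. Epoch $j$ has at most $2m$ trials. Its expected number of mistakes is thus at most $64\,\mathbf E(\Phi_{j-2}-\Phi_j)$. The sum over $j$ telescopes, and the total including epoch 0 is at most
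$$d+64\,\mathbf E(\Phi_{-1}+\Phi_0)\le129\dim_r(C).\qquad\square$$

It follows that the long-run rate of mistakes is governed by a parameter that may be much smaller than $d$.

COROLLARY 1. Suppose $L=\infty$. Let $w$ be the largest integer such that $C$ has trees with arbitrarily many rounds in which every set has exactly $w$ points. Then
$$\frac{w}{7\log2w}\le\liminf_{t\to\infty}\frac{\mathrm{opt}(C,t)}{\log t}\le\limsup_{t\to\infty}\frac{\mathrm{opt}(C,t)}{\log t}\le129w.$$

*Proof.* The lower bound is Lemma 4. For the upper bound, let $b(V)<\infty$ be the greatest number of rounds in a tree for $V$ whose sets all have $w+1$ points. If $V$ shatters $U$ and $|U|>w$, then $b(V[U,h])<b(V)$ for some $h$. Induction on $r$ gives $\dim_r(V)\le wr+d\,b(V)$. Now apply Theorem 1. □

### 4.2. Bounds for the Master algorithm

THEOREM 2. Let $\kappa=4s/\eta$. For a trial $\tau>4$, let $n$ and $g_1,\dots,g_s$ be as in Figure 2.

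1. $\mathbf M_{\rm Master}(C)\le(1+\eta)\mathbf M_{\mathcal A}(C)$.
2. Let a multiset of at least $\tau$ examples of a target be presented in random order, and let $p_i(n)$ be the probability that $g_i$ misclassifies example $n+1$. The probability of a mistake on trial $\tau$ is at most $\kappa(\min_ip_i(n)+1/n)$.
3. In the sample model, with probability at least $1-\delta$, the hypothesis used on trial $\tau$ has error
$$O\Big(\kappa\Big(\min_i\mathrm{err}(g_i)+\frac{\log(2s/\delta)}{n}\Big)\Big).$$

Parts 2 and 3 also hold when no $\mathcal A$ is supplied.

*Proof of Part 1.* Let $L'=\mathbf M_{\mathcal A}(C)$. By (R1), the successive replays are initial parts of a single run, which has at most $L'$ steps. Each mistake made with $h$ lengthens this run, so there are at most $L'$ such mistakes.

Let $k_n$ be the number of examples in positions $(n,4n]$ that are ever used. During the trials in $(2n,4n]$, each mistake made with $g_i$ increases $e_i$, and $g_i$ is chosen only while $e_i+1\le\theta k_n$. So the batch hypotheses cause at most $s\theta k_n$ mistakes in these trials. Each position lies in at most two of the intervals $(n,4n]$, and hence $\sum_ns\theta k_n\le2s\theta L'=\eta L'$.

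*Proof of Part 2.* Call positions $n+1,\dots,\tau$ the *window*. Condition on the first $n$ examples and on the multiset in the window. This fixes the $g_i$, and also the least number $e^*$ of window examples misclassified by any $g_i$. Generate the order of the window by arranging it at random and then moving a uniformly chosen example $z$ to the end. We fix the arrangement and count the choices of $z$ that lead to a mistake.

Suppose the Master errs with $g_i$. Then $g_i$ has at most $e^*$ errors on the other window examples, and so at most $e^*+1$ on the whole window. The errors of all such hypotheses account for at most $s(e^*+1)$ choices of $z$.

Suppose instead that the Master errs with $h$. Then $k<K$, where $K=\lceil(e^*+1)/\theta\rceil$. Consider the replay on the first $n$ examples followed by the fixed arrangement, with $z$ still in its place. If this replay never uses $z$, then by (R2) it produces $h$, so $h$ is correct on $z$. If it uses $K$ other window examples before it first uses $z$, then $k\ge K$ by (R2). Both cases are impossible. So $z$ is among the first $K$ distinct window examples that this replay uses.

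Altogether at most $(s+1+1/\theta)(e^*+1)\le\kappa(e^*+1)$ of the $\tau-n$ choices lead to a mistake. By symmetry, $\mathbf E e^*\le(\tau-n)\min_ip_i(n)$. Since $\tau-n>n$, the claim follows.

*Proof of Part 3.* Condition on the first $n$ examples. Let $m=\tau-1-n\ge n$ and $\Delta=\log(2s/\delta)$. By Chernoff bounds, with probability at least $1-\delta/2$ every $i$ satisfies
$$m\,\mathrm{err}(g_i)\le2e_i+O(\Delta),\qquad e_i\le2m\,\mathrm{err}(g_i)+O(\Delta).\tag{2}$$

For $h$ we use the block argument of Bousquet et al. (2020). Fix $K$ with $1\le K\le m/2$, and mark off $2K$ disjoint blocks of $\lfloor m/2K\rfloor$ examples among the last $m$. If $k\le K$, then some $K$ blocks contain no used example. By (R2), the replay with these blocks deleted produces $h$, which is correct on the deleted examples. There are at least $m/4$ of them.

For a fixed choice of blocks, the replay without them is independent of them. A union bound gives
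$$\Pr[k\le K\text{ and }\mathrm{err}(h)>\epsilon]\le4^Ke^{-\epsilon m/4}.$$
Take $\epsilon=4(K\ln8+\ln(2/\delta))/m$ and sum over $K\ge1$. Values $K>m/2$ contribute nothing, because then $\epsilon>1$. Thus with probability at least $1-\delta/2$,
$$m\,\mathrm{err}(h)=O(k+\Delta).\tag{3}$$

If the Master chooses a batch hypothesis, the claim follows from (2). Otherwise $k<(\min_ie_i+1)/\theta$, and it follows from (2) and (3). □

### 4.3. All six criteria

We need one more subroutine. It must compete with $\mathrm{opt}(C,t)$ in the permutation model without knowing $t$. We obtain it by simulating independent draws. A different simulation is used for regret bounds by Bernasconi et al. (2025).

LEMMA 5. There is an algorithm $\mathcal D$ such that $\mathbf{MT}^p_{\mathcal D}(C)(t)=O(\mathrm{opt}(C,t)+\log2t)$ for every $t$.

*Proof.* First fix $t$, and take an algorithm $\mathcal B$ with $\mathbf{MT}^s_{\mathcal B}(C)(t)\le\mathrm{opt}(C,t)+1$. Given $t$ items in random order, feed $\mathcal B$ a sequence of $t$ draws as follows. When $v$ items have been revealed, with probability $v/t$ repeat a uniformly chosen revealed item. Otherwise take the next item, and use the prediction of $\mathcal B$ as the real prediction. The draws are independent and uniform on the $t$ items, so they cause at most $\mathrm{opt}(C,t)+1$ expected mistakes.

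After the $t$ draws, predict with the one-inclusion algorithm. The number of draws needed to reach item $\tau$ is independent of the order, and its mean is at most $2\tau$ if $\tau\le t/2$. So for every $\tau$ it exceeds $t$ with probability at most $2\tau/t$. The additional expected number of mistakes is at most $\sum_{\tau\le t}(2\tau/t)(d/\tau)=2d$, and also at most $t$.

Let $\mathcal D_t$ predict the label that this randomized algorithm is more likely to predict. By (1), $\mathbf{MT}^p_{\mathcal D_t}(C)(t)=O(\mathrm{opt}(C,t))$. Finally, let $\mathcal D$ be Weighted Majority over all the $\mathcal D_t$, with weights $1/(t(t+1))$. Each $\mathcal D_t$ predicts "−" after trial $t$. The bound follows from (K5). □

THEOREM 3. For every $0<\eta\le1$ there is a deterministic on-line algorithm $\mathcal M$, depending only on $C$ and $\eta$, such that for all $t\ge1$ and all $\epsilon,\delta\in(0,1)$:

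1. $\mathbf M_{\mathcal M}(C)\le(1+\eta)L$;
2. $\mathbf{MI}^s_{\mathcal M}(C)(t)\le\mathbf{MI}^p_{\mathcal M}(C)(t)=O(d/(\eta t))$;
3. $\mathbf{MT}^s_{\mathcal M}(C)(t)\le\mathbf{MT}^p_{\mathcal M}(C)(t)=O(\mathrm{opt}(C,t)/\eta)$;
4. $t_{\mathcal M}(C,\epsilon,\delta)=O((d+\log(1/\delta))/(\eta\epsilon))$.

If $|C|\ge3$ and $\eta=1$, then $\mathcal M$ is within an absolute constant factor of optimal for $C$ under all six criteria, where for the sixth we take $\epsilon\le1/8$ and $\delta\le1/100$.

*Proof.* Run the Master with $s=3$. If $L<\infty$, let $\mathcal A$ have mistake bound $L$. Otherwise supply no $\mathcal A$. On $n$ examples, the three batch hypotheses are:

- $g_1$, the hypothesis of the one-inclusion algorithm;
- $g_2$, the output of the algorithm in (K4);
- $g_3$, the majority vote of the hypotheses that $\mathcal D$ uses on trials $n/2+1,\dots,n$.

Since $n\ge\tau/4$, items 1, 2 and 4 follow from the three parts of Theorem 2, with (K2) applied to $g_1$ and (K4) to $g_2$.

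For item 3, fix a multiset of $t$ examples. Let $a_n$ be the expected number of mistakes of $\mathcal D$ on trials $n/2+1,\dots,n$. A hypothesis used on one of these trials is as likely to misclassify example $n+1$ as the example of its own trial. If $g_3$ errs, then at least half of the voters err. Hence $p_3(n)\le4a_n/n$.

By Theorem 2, the trials in $(2n,4n]$ contribute at most $\kappa(8a_n+2)$ expected mistakes. Summing over powers of two and applying Lemma 5 gives
$$\mathbf{MT}^p_{\mathcal M}(C)(t)\le4+\kappa\big(8\,\mathbf{MT}^p_{\mathcal D}(C)(t)+2\log t\big)=O\big((\mathrm{opt}(C,t)+\log2t)/\eta\big).$$
The left side is also at most $2L$, so $\log2t$ can be replaced by $\min(L,\log2t)$. By (1), this term is $O(\mathrm{opt}(C,t))$.

The matching lower bounds are (K2), (K3), (K4) and the definition of $\mathrm{opt}$. □

In particular, the optima under criteria 4 and 5 agree to within an absolute constant factor.

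## 5. Limits of the two main results

We now show that the factor $\log2d$ in Theorem 1 and the positive slack $\eta$ in Theorem 3 are both necessary.

### 5.1. Parameters with bounded witnesses

A lower bound on the VC or Littlestone dimension is certified by a number of concepts that depends only on the bound. The following definition captures this property. It is a quantitative relative of the notion of finite character used by Ben-David et al. (2019).

DEFINITION. A real parameter $D(C,t)$ is *local* if for every $t$ there is a number $N(t)$ such that every class $C$ has a subclass $C'$ with $|C'|\le N(t)$ and $D(C',t)\ge D(C,t)$.

No limit is placed on the growth of $N(t)$. The lower bound in Theorem 1 is local.²

We construct a hard class in which later instances carry shares of the earlier labels, as in a secret sharing scheme (Shamir, 1979). A few shares reveal almost nothing, but they become informative once the target is known to lie in a small subclass. The shares come from a random construction in the spirit of Erdős (1959).

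LEMMA 6. Let $\Sigma$ be a finite set of *tags*, let $m,k,N$ be positive integers, and let $\beta>0$. For some $n$ there is a finite indexed family of words in $\{1,\dots,n\}^m$, each bearing one tag, with these properties.

1. For each tag and each set of at most $k$ positions, the symbols in those positions of a uniformly chosen member with that tag are within total variation distance $\beta$ of uniform.
2. Any $\nu$ members, where $1\le\nu\le N$, together contain more than $\nu(m-k-1)$ distinct (position, symbol) pairs.

*Proof.* Let $n$ be a large square, and choose $M=n^{k+1/2}$ independent uniform words for each tag.

For a given tag and set of positions, the expected distance in property 1 is at most $\sqrt{n^k/M}$, by the Cauchy-Schwarz inequality. This tends to zero as $n$ grows, while the number of tags and sets of positions is fixed.

For property 2, expose the $\nu m$ symbols of $\nu$ given members one at a time. Each repeats an earlier pair with conditional probability at most $N/n$. A violation needs $\nu(k+1)$ repetitions. The probability that some $\nu$ members violate the property is therefore at most
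$$(|\Sigma|M)^\nu\,2^{\nu m}\,(N/n)^{\nu(k+1)}.$$
This is $n^{-\nu/2}$ times a quantity independent of $n$. So both properties hold with positive probability when $n$ is large. □

THEOREM 4. For all integers $u\ge2$, $t\ge u^2$ and $N\ge2$ there is a finite class $C$ of VC dimension between $u$ and $10u$ such that:

1. $\mathrm{opt}(C,t)=\Omega(u\log t)$;
2. every subclass $C'$ with at most $N$ concepts has $\mathrm{opt}(C',t)=O(u\log t/\log u)$.

*Proof.* Let $q=\lfloor\log(t/u)\rfloor$, so that $q\ge\frac14\log t$, and let $k=4u$. A *slot* is a pair $(i,a)$ with $1\le i\le q$ and $1\le a\le u$, and its *level* is $i$. The $m=qu$ slots serve as the positions of words.

A concept is described by a sequence
$$(y_1,w_1,y_2,w_2,\dots,w_{q-1},y_q),\qquad y_i\in\{+,-\}^u.$$
Here $w_j$ is a member of a family $\mathcal W_j$, and its tag is the part of the sequence that precedes it. The families are chosen in the order $j=1,2,\dots$ by Lemma 6, with $\beta=1/(4q)$.

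The domain consists of a blank instance and all tuples $(i,a,z_1,\dots,z_{i-1})$, where $(i,a)$ is a slot and $z_j$ is a symbol of the alphabet of $\mathcal W_j$. For each slot the description *designates* the instance
$$(i,a,w_1(i,a),\dots,w_{i-1}(i,a)).$$
The concept consists of the designated instances with $y_i(a)=+$. Thus the member $w_j$, through its tag, determines the concept on levels $1,\dots,j$.

The instances of level 1 are shattered. Conversely, let $U$ be a shattered set with more than $2k+2$ points. It lies inside one concept, so it has at most $u$ points on each level. Let $Z$ consist of $2k+2$ points of $U$ with the highest levels, and let $i$ be the lowest level in $Z$.

By property 2 of Lemma 6, two different members of a family agree in at most $2k+1$ positions. If $i>1$, all concepts containing $Z$ therefore have the same $w_{i-1}$, and agree below level $i$. Since $U$ is shattered, $U-Z$ lies on level $i$. This is also true if $i=1$. Hence $|U|\le u+2k+2\le10u$.

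*Proof of Part 1.* Choose all the $y_i$ uniformly. Then choose each $w_j$ in turn, uniformly among the members with the required tag. Give the designated instance of slot $(i,a)$ probability $2^{-i}/u$, and give the remainder to the blank. The sequence of slots is independent of the description.

Fix $(i,a)$ and consider the first $u2^i\le t$ trials. The slot occurs among them with probability at least $1-1/e$. The expected number of these trials with a higher level is at most $u$, so this number exceeds $k$ with probability at most $1/4$. With probability more than $1/3$, then, the slot occurs and at most $k$ trials of higher level precede its first occurrence.

Fix such a sequence of slots. When the algorithm predicts on that occurrence, it has seen at most $k$ symbols from each of $w_i,\dots,w_{q-1}$. Given all the labels and $w_1,\dots,w_{i-1}$, these symbols are jointly within distance $q\beta=1/4$ of uniform. Everything else it has seen is independent of $y_i(a)$. So it errs with probability at least $1/4$. Summing over slots gives $\mathrm{opt}(C,t)\ge qu/12$.

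*Proof of Part 2.* Fix one description for each concept of $C'$. For each $j$, at most $N$ members of $\mathcal W_j$ occur in these descriptions. By property 2 and Hall's marriage theorem, each of them can be made the *owner* of all but at most $k+1$ of its (position, symbol) pairs, in such a way that no pair has two owners.

Call $((i,a),z_j)$ the *$j$-th pair* of the instance $(i,a,z_1,\dots,z_{i-1})$. Fix a target in $C'$ and any distribution. The *rank* of a positive instance is the largest $j$ for which the target's member $w_j$ owns its $j$-th pair. The rank is 0 if there is no such $j$, or if the instance is negative.

Let $H=\lceil\log t/\log u\rceil$. For $1\le h\le H$, let phase $h$ consist of the trials in $(u^{h-1},u^h]$. We define one *expert* for each pair of nondecreasing sequences $(n_h)$ and $(j_h)$ with values in $\{0,\dots,qu\}$.

In phase $h$ the expert takes the $n_h$-th distinct positive instance seen before that phase, and finds the owner of its $j_h$-th pair. It predicts on levels up to $j_h$ according to the owner's tag. On all other instances it predicts "+" only if the instance has already been seen positive. If $j_h=0$ or no owner is found, it uses the latter rule everywhere.

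On the actual sequence, let $j_h$ be the largest rank among the first $u^{h-1}$ trials. Let $n_h$ index the first positive instance of that rank, or be 0 if $j_h=0$. These two sequences define an expert. In phase $h$ it errs only on first occurrences of positive instances above level $j_h$. These are of three kinds.

- At most $u$ lie on level $j_h+1$.
- At most $k+1$ lie on higher levels and have a $(j_h+1)$-st pair that the target's member does not own.
- The rest have rank greater than $j_h$.

By symmetry, a given trial of the phase exceeds all of the first $u^{h-1}$ trials in rank with probability at most $1/(u^{h-1}+1)$. The third kind therefore contributes at most $u$ expected mistakes in each phase. So the best expert makes at most $1+H(6u+1)$ expected mistakes.

There are at most $\binom{qu+H}{H}^2$ experts. Since $q\le H\log u$, the logarithm of this number is $O(H\log u)$. By (K5), Weighted Majority makes $O(Hu)$ expected mistakes. □

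COROLLARY 2. Suppose $D$ is local, and
$$D(C,t)\le\mathrm{opt}(C,t)\le\varphi(d)\,D(C,t)$$
for all $d$, all $t$, and all finite classes of VC dimension at most $d$. Then $\varphi(d)=\Omega(\log d)$.

*Proof.* Since $\varphi\ge1$, we may assume $d\ge20$. Take the class of Theorem 4 with $u=\lfloor d/10\rfloor$, any $t\ge u^2$, and $N=\max(2,N(t))$. For the subclass $C'$ supplied by locality,
$$\mathrm{opt}(C,t)\le\varphi(d)D(C,t)\le\varphi(d)D(C',t)\le\varphi(d)\,\mathrm{opt}(C',t).$$
The two parts of Theorem 4 now give the bound. □

### 5.2. Algorithms with the exactly optimal mistake bound

THEOREM 5. For every $t$ there are a finite class $C$ of VC dimension at most 3, a target and a distribution with the following property. Every deterministic algorithm with $\mathbf M_{\mathcal A}(C)=L$ errs with probability at least $1/2$ on each of the first $t$ trials.

*Proof.* Let $n=2t+1$ and $m=2^n$. A *leaf* is a string $\omega\in\{1,\dots,m\}^n$. Its *color* is the least $i$ with $\omega_i=1$, if there is one. A *tree point* is a pair $(v,a)$, where $v$ is a string of length less than $n$ and $1\le a\le m$. It belongs to $\omega$ if $v$ is a prefix of $\omega$ and the next symbol of $\omega$ is at least $a$.

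The domain consists of *markers* $1,\dots,n$ and, for each marker $x$, two separate copies of the tree points. A concept is given by a marker $x$, one of its two copies, and a leaf $\omega$. It contains the tree points of $\omega$ in that copy, and all markers except $x$ and the color of $\omega$.

A shattered set has at most two markers. It has at most one tree point, since the sets of concepts containing two given tree points are nested or disjoint. Thus $d\le3$.

Fix a copy belonging to $x$ and a set $S$ of markers with $x\notin S$. We claim that *the concepts of this copy that contain $S$ have Littlestone dimension $n^2-|S|$.*

For the lower bound, the adversary forces a binary search for $\omega_1$, then for $\omega_2$, and so on. For $i\notin S$ it uses all $m$ values and forces $n$ mistakes. For $i\in S$ it uses the upper $m/2$ values and forces $n-1$. The resulting color, if any, is not in $S$.

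For the upper bound, let $f_i=n(n-i)-|S\cap\{i+1,\dots,n\}|$. We show by downward induction that $f_i$ further mistakes suffice once $\omega_1,\dots,\omega_i$ are known and none of them is 1. The case $i=n$ is trivial. Note also that once any $i\ge1$ initial symbols are known, halving makes at most
$$n(n-i)\le f_i+n-1\tag{4}$$
further mistakes.

Suppose that $\omega_1,\dots,\omega_{i-1}$ are known and differ from 1. Give weight 1 to each candidate value of $\omega_i$ other than 1. Give weight $m$ to the value 1, unless $i\in S$, in which case that value is impossible. Let $W$ be the total weight of the surviving candidates. Initially $\lfloor\log W\rfloor+f_i=f_{i-1}$. We show that $\lfloor\log W\rfloor+f_i$ further mistakes always suffice. If one candidate survives, this follows from the induction hypothesis or from (4). Otherwise there are three cases.

- If the label of the instance is determined by $\omega_i$, predict by weighted vote. A mistake at least halves $W$.
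- On any other tree point, predict "−". A mistake reveals $\omega_i$. If $\omega_i\ne1$, the cost including this mistake is at most $1+f_i$, and $W\ge2$. If $\omega_i=1$, the cost is at most $n+f_i$ by (4), and $W\ge m$.
- On any other marker $i'$, necessarily with $i'>i$, predict "+". A mistake shows that $\omega_{i'}=1$ and leaves at most $Wm^{n-i-1}$ concepts. With halving the cost is at most $1+\lfloor\log W\rfloor+n(n-i-1)$, which is at most $\lfloor\log W\rfloor+f_i$ by (4).

Since $f_0=n^2-|S|$, the claim is proved.

To learn the whole class, predict "−" on every instance not already seen positive, until a positive tree point identifies the copy. If $S$ is the set of positive markers seen by then, the total number of mistakes is at most $|S|+1+(n^2-|S|)$. Hence $L\le n^2+1$.

Now consider an algorithm with mistake bound $L$. Suppose it has seen only positive markers, forming a set $S$, and has erred on the first occurrence of each. Suppose it predicts "+" on a new marker $x$. The adversary answers "−". It then forces one mistake in choosing between the two copies of $x$, using the point (empty string, 1) of one copy. By the claim it can force $n^2-|S|$ more. The total is at least $n^2+2$, a contradiction.

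By induction, as long as only positive markers are presented, the algorithm errs on every new one. Take a target with $x=n$ and a leaf without color, and take the uniform distribution on the other $2t$ markers. On each of the first $t$ trials the marker is new with probability at least $1/2$. □

For the same class, Theorem 3 gives at most $1.01L$ mistakes in the worst case together with probability $O(1/t)$ of a mistake on trial $t$.

## 6. Conclusions and open problems

Up to constant factors, the six criteria do not conflict. For every class on a countable domain with finite VC dimension and at least three concepts, one algorithm meets them all. Their optima are described by the single sequence $\dim_r(C)$. Its first term governs the instantaneous and PAC criteria, and its limit is the worst case mistake bound. Its term at $r=\lceil\log(t/d)\rceil$ gives the two cumulative criteria to within a factor $O(\log2d)$, and no local parameter achieves a factor of smaller order.

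Three problems remain. First, the algorithm $\mathcal D$ of Lemma 5 is built from nearly minimax algorithms, whereas the explicit Rounds algorithm is only known to be within $O(\log2d)$ of optimal. A structural description of $\mathrm{opt}(C,t)$ up to a constant factor would be of interest, although by Corollary 2 it cannot be local.

Second, Theorems 3 and 5 show that in general the excess over $L$ required by the other five criteria is positive, and that $\eta L$ suffices for any fixed $\eta$. We have not determined its order.

Third, the hypothesis of Total Recall does not depend on the order of the examples, while that of the Master does. We do not know whether Theorem 3 holds for order-independent algorithms.

## Notes

1. For $d=1$, take two concepts that agree on one point and differ on another, which exist when $|C|\ge3$. Give the second point probability $1/t$ and the first point the remainder.
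2. For $t\ge2d$, keep one concept for each branch of an optimal $r$-round tree, and $2^d$ concepts that shatter $d$ points. These are at most $2^{rd}+2^d\le2^{t+1}$ concepts, and they preserve both $d$ and $\dim_r$. For $t<2d$, use the value $t/21$. It is a lower bound on $\mathrm{opt}(C,t)$ by Lemma 4 (trivially if $t=1$), and it is witnessed by $2^{\min(d,t)}$ concepts.
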